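\documentclass[12pt,leqno]{amsart}
\usepackage{a4,latexsym,amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\def\V{V^\prime}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\cN{\mathcal{N}}
\def\bs{\bar s}
\def\Lip{\operatorname{Lip}}

\begin{document}
\title[A Correspondence Principle with age structure]{A Correspondence Principle for Linear-Convex Boundary Control Problems with Age Structure, applied to Optimal Investment with Vintage Capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long run behavior of discounted linear-convex control problems with age structure, assuming a finite maximal age, a controlled inflow, and costs that are strongly convex in the controls. The technology is fixed, while the revenue ranges over all concave functionals with Lipschitz gradient. Four properties are shown to be equivalent: the stationary supply map is monotone; no revenue has two equilibria; no revenue has an optimal cycle; for every revenue, all optimal trajectories converge exponentially to one equilibrium. Several capital goods, pointwise convex state constraints and any positive discount rate are allowed.

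For the one-good vintage capital model without state constraints, under mild regularity and nondegeneracy conditions on the costs, a scalar Riccati equation yields a number $\gamma_*$, and the four properties hold exactly when $\gamma_*\le0$. The same number classifies the possible dynamics. The time-one map of a Lipschitz flow on a compact subset of $\R^N$, not reduced to a point, has a bi-Lipschitz copy in the optimal dynamics of some revenue if and only if its expansion exponent is smaller than $\gamma_*$.
\end{abstract}
\maketitle

\begin{small}
{\bf Subj-class:} Optimization and Control \\{\bf MSC-class:} 49K20, 49N45, 93D23, 91B62.
\end{small}

\section{Introduction}
Our subject is the asymptotic behavior of optimal trajectories in infinite horizon boundary control problems with age structure. The state $y(t,s)\in\R^d$ is the stock of capital goods of age $s\in[0,\bs]$ held at time $t$, with $\bs<+\infty$. It solves
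\begin{equation}\label{state}\begin{cases}
\partial_ty+\partial_sy=A(s)y+B_1(s)u_1(t,s),&t>0,\ 0<s<\bs,\\
y(t,0)=B_0u_0(t),\qquad y(0,\cdot)=x.\end{cases}\end{equation}
Given a discount rate $\lambda>0$, the investment $u=(u_0,u_1)$ is chosen to minimize
\begin{equation}\label{cost}
J(x,u)=\int_0^{\infty}e^{-\lambda t}\Big[g(y(t))+c_0(u_0(t))+\int_0^{\bs}c_1(s,y(t,s),u_1(t,s))\,ds\Big]dt.
\end{equation}
Here $c_0,c_1$ are convex, strongly so in the controls, and may take the value $+\infty$. The \emph{revenue} $-g$ is a concave functional of the age distribution, with Lipschitz gradient. We call \emph{technology} all the data other than $g$ and $x$, the discount rate included.

Faggian \cite{Fa1} developed a Maximum Principle for linear-convex boundary control, with the long run analysis of vintage capital as an intended application. Equilibria were then computed in \cite{Fa2,FGK}. The next question is whether optimal trajectories approach them and, if not, what else they can do. We answer it as the revenue varies and the technology is kept fixed.

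Let $\cS(m)$ be the age distribution which a price-taking firm maintains when a unit of age $s$ earns the constant rent $m(s)$. The map $\cS$ is obtained from an ordinary control problem on $[0,\bs]$. Our results are the following.
\begin{itemize}
\item Under Assumptions \ref{ass}, uniqueness of the equilibrium for every $g$, absence of optimal cycles for every $g$, and global exponential convergence for every $g$ are equivalent. Each holds if and only if $\cS$ is monotone in $L^2(0,\bs)$ (Theorem \ref{corr}). Thus comparative statics decides the global dynamics.
\item For the one-good model of Barucci and Gozzi, under the additional Assumptions \ref{ass2}, this condition reads $\gamma_*\le0$, where $\gamma_*$ is computed from a scalar Riccati equation. It gives convergence for arbitrary productivity profiles, also under the constraint $y\ge0$. If $\gamma_*>0$, cycles occur already with a single output, a quadratic revenue and a linear running cost (Theorem \ref{thr}).
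\item In the same model, without state constraints, $\gamma_*$ is the least upper bound of the exponential rates at which optimal trajectories can separate. This bound is the only restriction on compact finite dimensional Lipschitz flows: the time-one map of such a flow, on more than one point, embeds in a bi-Lipschitz way for some $g$ if and only if its expansion exponent is below $\gamma_*$ (Theorem \ref{class}).
\end{itemize}

The equivalence rests on two facts. First, in the optimality system each cohort solves the same problem that defines $\cS$, with the rents it meets during its life. Second, the weights for which a map is monotone are closed under harmonic sums. This lets us pass from the discounted estimate, which optimality provides, to an undiscounted one.

Section \ref{prel} fixes the setting, and Section \ref{example} states the results on vintage capital. Section \ref{principle} proves the general principle. Sections \ref{exponent} and \ref{real} prove the statements of Section \ref{example}.

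\subsection{Bibliographical notes}
The investment model is due to Barucci and Gozzi \cite{BG1,BG2}. Market power, technological progress and learning were studied by Feichtinger, Hartl, Kort and Veliov \cite{F1,F2}, and Dynamic Programming by Faggian and Gozzi \cite{FaGo}. The paper \cite{Fa2} gives conditions for the existence of equilibria and leaves stability aside. The closest work is by Faggian, Gozzi and Kort \cite{FGK}. They prove existence and uniqueness of the equilibrium for a single output, and adapt two abstract stability results to the closed loop equation. The constraint $y\ge0$ is there checked a posteriori. We know of no earlier necessary and sufficient condition on the technology for global stability.

In finite dimension, the classical sufficient conditions compare the discount rate with the curvature of the Hamiltonian; see Rockafellar \cite{Ro}, Cass and Shell \cite{CS}, and Brock and Scheinkman \cite{BS}. Like them, we pair differences of prices with differences of stocks. Scheinkman \cite{Sc} treats the separable Hamiltonians of investment theory. The name ``correspondence principle'' is Samuelson's \cite{Sa}. Versions for optimal growth were discussed by Burmeister and Long \cite{BL} and, for symmetric problems, by Magill and Scheinkman \cite{MaS}.

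Optimal cycles were obtained through Hopf bifurcation by Benhabib and Nishimura \cite{BN}, and studied in vintage models by Benhabib and Rustichini \cite{BR}. The idea of making prescribed dynamics optimal goes back to Boldrin and Montrucchio \cite{BM}. Montrucchio \cite{Mo} and Mitra and Sorger \cite{MS} relate the possible expansion to the discount factor. In these rationalization results the whole objective is at one's disposal. Here the state equation, the investment costs and the discount rate are given, and the threshold depends on them. Our revenues are built with the extension theorem of Azagra and Mudarra \cite{AM}.

\section{Preliminaries}\label{prel}
We set $H=L^2(0,\bs;\R^d)$, with scalar product $(\cdot|\cdot)$ and norm $|\cdot|$, and $U=\R^{d_0}\times L^2(0,\bs;\R^{d_1})$. Controls range over $L^2_\lambda(0,\infty;U)$, the $L^2$ space for the measure $e^{-\lambda t}dt$. The letters $c,C$ denote positive constants which may change from line to line.

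As in \cite{Fa1}, $\Sigma_0(X)$ is the class of convex $C^1$ functions with Lipschitz gradient on a Hilbert space $X$. If $L>0$ is a Lipschitz constant for the gradient of $g\in\Sigma_0(H)$, then (see \cite[Proposition 2.1]{AM})
\begin{equation}\label{coco}
|g'(x)-g'(\tilde x)|^2\le L\,(g'(x)-g'(\tilde x)\,|\,x-\tilde x).
\end{equation}
A map $F$ is \emph{strictly differentiable} at $x$, with derivative the bounded linear map $D$, if the Lipschitz constant of $F-D$ on the ball of center $x$ and radius $r$ tends to $0$ with $r$.

A \emph{plan} is an element $v=(v_0,v_1)\in U$. Its \emph{profile} $\eta=\cT v$ solves $\eta'=A\eta+B_1v_1$, $\eta(0)=B_0v_0$, and its cost is
$$\mathcal C(v)=c_0(v_0)+\int_0^{\bs}e^{-\lambda s}c_1(s,\cT v(s),v_1(s))\,ds.$$

\begin{ass}\label{ass}
\begin{enumerate}
\item[1.] The matrices $A,B_1$ are bounded and measurable.
\item[2.] The functions $c_0,c_1$ are Borel, with values in $(-\infty,+\infty]$. For some $\kappa>0$, the functions $c_0(v)-\kappa|v|^2$ and $c_1(s,\eta,v)-\kappa|v|^2$ are convex and lower semicontinuous in $v$ and in $(\eta,v)$, respectively.
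\item[3.] $c_1(s,\eta,v)\ge\kappa|v|^2-f_0(s)(f_0(s)+|\eta|+|v|)$ for some nonnegative $f_0\in L^2(0,\bs)$.
\item[4.] Some plan has finite cost.
\end{enumerate}\end{ass}

These hypotheses hold throughout. For a function $f(t,s)$ we write
$$f_b(s)=f(b+s,s)$$
for its restriction to the cohort born at time $b$. Equation (\ref{state}) is solved along these lines. Its solution belongs to $C([0,\infty);H)$ and satisfies
\begin{equation}\label{apriori}
|y(t)|^2\le C\Big(\mathbf 1_{\{t<\bs\}}|x|^2+\int_{(t-\bs)^+}^t|u(\tau)|_U^2\,d\tau\Big).
\end{equation}
For $g\in\Sigma_0(H)$, the functional $J(x,\cdot)$ is therefore lower semicontinuous and strongly convex. Unless it is identically $+\infty$, it has a unique minimizer, whose state we call an \emph{optimal trajectory}. If $y$ is optimal, so is $y(T+\cdot)$ for $T\ge0$. An \emph{equilibrium} is a constant optimal trajectory, and a \emph{cycle} is a nonconstant periodic one.

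\begin{defi}\label{supply}
For $m\in H$, let $v(m)$ be the unique minimizer of
\begin{equation}\label{cohort}
\mathcal C(v)-\int_0^{\bs}e^{-\lambda s}m\cdot\cT v\,ds.
\end{equation}
The {\rm stationary supply map} is $\cS(m)=\cT v(m)$. It is {\rm $\gamma$-monotone} if
$$\int_0^{\bs}e^{-2\gamma s}(m-\tilde m)\cdot(\cS(m)-\cS(\tilde m))\,ds\ge0\qquad\forall\, m,\tilde m\in H,$$
and {\rm monotone} if it is $0$-monotone.
\end{defi}

Adding the optimality inequalities for $m$ and $\tilde m$ gives
$$2\kappa e^{-\lambda\bs}|v(m)-v(\tilde m)|_U^2\le\int_0^{\bs}e^{-\lambda s}(m-\tilde m)\cdot(\cS(m)-\cS(\tilde m))\,ds.$$
Hence $\cS$ is always $\frac\lambda2$-monotone, $v(\cdot)$ is Lipschitz, and
\begin{equation}\label{lipS}
\|\cS(m)-\cS(\tilde m)\|_\infty\le C|m-\tilde m|.
\end{equation}

We need the Maximum Principle of \cite{Fa1,FGK} in the following form. Since our hypotheses differ from theirs, we give the proof.

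\begin{lemma}\label{mp} Let $g\in\Sigma_0(H)$.

$(i)$ If $y$ is optimal and $m(t)=-g'(y(t))$, then $y_b=\cS(m_b)$ for a.e. $b>0$.

$(ii)$ Let $b\mapsto m_b$ be bounded and measurable from $(-\bs,\infty)$ to $H$, and set
$$m(t,s)=m_{t-s}(s),\qquad y(t,s)=\cS(m_{t-s})(s).$$
If $m(t)=-g'(y(t))$ for a.e. $t>0$, then $y$ is optimal.

In particular, $x$ is an equilibrium if and only if $x=\cS(-g'(x))$.
\end{lemma}

\begin{proof}
Let $J^m$ be obtained from $J$ by replacing $g(y(t))$ with $-(m(t)|y(t))$. The term of $J$ containing $g$ is convex and differentiable in $u$, and the remainder is convex. So a control of finite cost whose trajectory satisfies $m=-g'(y)$ minimizes $J$ if and only if it minimizes $J^m$.

By Fubini's theorem, $J^m=\int_{-\bs}^\infty e^{-\lambda b}j_b\,db$. For $b>0$, the term $j_b$ is (\ref{cohort}) with rent $m_b$, evaluated at the plan $(u_0(b),(u_1)_b)$. For $b<0$, it is the part of (\ref{cohort}) relative to the ages $(-b,\bs)$, with initial stock $x(-b)$. Different cohorts involve different values of the control. Since $v(\cdot)$ is Lipschitz, using the plan $v(m_b)$ for all $b>0$ keeps the control in $L^2_\lambda$. This proves $(i)$.

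In $(ii)$, the plans $v(m_b)$ and their costs are bounded, so $J$ is finite by Assumption \ref{ass}[3]. They minimize $j_b$ for $b>0$. They also do so for $b<0$, since the final part of an optimal plan is optimal for the stock it starts from. Hence they minimize $J^m$.
\end{proof}

Finally we recall \cite[Theorem 1.3]{AM}.

\begin{theo}\label{ext}
Let $X$ be a Hilbert space and $(x_i,g_i,G_i)$ any family in $X\times\R\times X'$ such that, for some $c>0$,
$$g_j-g_i-\langle G_i,x_j-x_i\rangle\ge c\,|G_j-G_i|_{X'}^2\qquad\forall\, i,j.$$
Then there is $g\in\Sigma_0(X)$ with $g(x_i)=g_i$ and $g'(x_i)=G_i$ for all $i$.
\end{theo}

The points need not be distinct, since the inequality forces $g_i=g_j$ and $G_i=G_j$ whenever $x_i=x_j$.

\section{The motivating example}\label{example}
In the vintage capital model of \cite{BG1,Fa1} there is one good, which depreciates at rate $\mu\ge0$:
\begin{equation}\label{vintage}
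\partial_ty+\partial_sy+\mu y=u_1,\qquad y(t,0)=u_0(t),\qquad c_1=c_1(s,u_1).
\end{equation}
The control $u_0$ is the purchase of new machines, and $u_1$ is the trade in used ones. Let $V=\{f\in H^1(0,\bs):f(\bs)=0\}$, so that $V\subset H\subset\V$ and, by restriction, $\Sigma_0(\V)\subset\Sigma_0(H)$. The smaller class is the one used in \cite{Fa1}. It contains the \emph{single output} functionals
\begin{equation}\label{single}
g(x)=-R(\langle\alpha,x\rangle)+\langle\ell,x\rangle,
\end{equation}
where $\alpha\in V$ is the productivity, $\ell\in V$ is a running cost, and $R$ is concave with Lipschitz derivative. The costs are called \emph{quadratic} if
$$c_0(u)=\beta_0u^2+q_0u,\qquad c_1(s,u)=\beta_1(s)u^2+q_1(s)u,$$
with $\beta_0>0$, $\inf\beta_1>0$ and $q_1\in L^2(0,\bs)$.

Let $\phi_0$ and $\phi_1(s,\cdot)$ be the derivatives of the convex conjugates of $c_0$ and $c_1(s,\cdot)$. They give investment as a function of the shadow price, and are nondecreasing and $\frac1{2\kappa}$-Lipschitz. Set
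$$\cP m(s)=\int_s^{\bs}e^{-(\lambda+\mu)(\sigma-s)}m(\sigma)\,d\sigma.$$
The integral in (\ref{cohort}) equals $v_0\,\cP m(0)+\int_0^{\bs}e^{-\lambda s}v_1\,\cP m\,ds$, so pointwise minimization gives
\begin{equation}\label{explicit}
\cS(m)=\cT\big(\phi_0(\cP m(0)),\ \phi_1(\cdot,\cP m(\cdot))\big).
\end{equation}
Let $k_0$ be the supremum of the difference quotients of $\phi_0$. Let $k_-(s)$ and $k_+(s)$ be the infimum and the supremum of those of $\phi_1(s,\cdot)$.

\begin{ass}\label{ass2}
The model is (\ref{vintage}) and $k_0>0$. The function $\phi_0$ and, for a.e. $s$, the function $\phi_1(s,\cdot)$ are strictly differentiable at almost every point.
\end{ass}

Piecewise $C^1$ regularity is enough. In particular, quadratic costs are covered, with or without bounds on the controls, as long as $u_0$ is not confined to a single value.

Set $\theta=\mu+\lambda/2$. If $1/k_-\in L^1(0,\bs)$, consider for $\omega\ge0$ the Riccati equation
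\begin{equation}\label{ric}
a'(s)=2\theta a(s)-\max_{k\in\{k_-(s),k_+(s)\}}\Big(k\,a(s)^2+\frac{\omega^2}{k}\Big),\qquad a(0)=\frac1{k_0}.
\end{equation}
The values of $\omega$ for which $a$ exists and is nonnegative on $[0,\bs]$ form a compact interval $[0,\omega_*]$. Indeed, $\omega=0$ qualifies and $a$ decreases with $\omega$. Nonnegative solutions are bounded by $e^{2\theta\bs}/k_0$, which gives closedness, and $1/k\ge2\kappa$ excludes large $\omega$. If $1/k_-\notin L^1(0,\bs)$, we set $\omega_*=0$.

\begin{defi}
The {\rm critical exponent} of the technology is $\gamma_*=\frac\lambda2-\omega_*$.
\end{defi}

\begin{theo}\label{thr} {\rm\textbf{(Stability threshold).}} Let Assumptions \ref{ass} and \ref{ass2} hold. Then $\cS$ is monotone if and only if $\gamma_*\le0$. Moreover:

$(i)$ If $\gamma_*\le0$, then every $g\in\Sigma_0(H)$ has a unique equilibrium, and all optimal trajectories converge to it exponentially in $H$. The same holds for the problem with the constraint $y\ge0$, provided some plan of finite cost has a nonnegative profile.

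$(ii)$ If $\gamma_*>0$, then there is a cycle for some $g$ of the form (\ref{single}), with $R$ quadratic and strictly concave, $\alpha>0$ on $[0,\bs)$, and $\ell\ge0$. For quadratic costs one can take $\ell=0$ and the cycle strictly positive, so that it is optimal under the constraint $y\ge0$ as well.
\end{theo}

In the model (\ref{vintage}) an optimal trajectory starts from every $x\in H$. We denote it by $\Phi^g_tx$. The \emph{expansion exponent} of a semigroup $\Phi$ of maps of a metric space is
$$\Lambda(\Phi)=\limsup_{t\to\infty}\frac1t\log\Lip(\Phi_t).$$
By a \emph{compact flow} $(K,\varphi)$ we mean the flow of a Lipschitz vector field on some $\R^N$, restricted to a compact set $K$ which has at least two points and satisfies $\varphi_tK=K$ for all $t\in\R$. Since $\varphi_t$ is onto, $\Lambda(\varphi)\ge0$.

\begin{theo}\label{class} {\rm\textbf{(Classification).}} Let Assumptions \ref{ass} and \ref{ass2} hold.

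$(i)$ $\Lambda(\Phi^g)<\gamma_*$ for every $g\in\Sigma_0(H)$, and $\sup_{g\in\Sigma_0(\V)}\Lambda(\Phi^g)=\gamma_*$.

$(ii)$ Let $(K,\varphi)$ be a compact flow. There exist $g\in\Sigma_0(\V)$ and a bi-Lipschitz embedding $\Theta:K\to H$ with $\Phi^g_1\circ\Theta=\Theta\circ\varphi_1$ if and only if
$$\Lambda(\varphi)<\gamma_*.$$
In this case $g$ can be chosen so that the product of $\varphi$ with a uniform rotation of the circle is bi-Lipschitz conjugate, for all $t\ge0$, to the restriction of $\Phi^g_t$ to an invariant set.
\end{theo}

Thus, when $\gamma_*>0$, every compact flow occurs once it is slowed down enough, chaotic flows included.

We now make the threshold explicit in three cases. The condition $\gamma_*\le0$ means that the solution of (\ref{ric}) with $\omega=\lambda/2$ stays nonnegative. Let $\mu>0$ and $\nu=\sqrt{\mu(\lambda+\mu)}$.
\begin{itemize}
\item For quadratic costs with constant $\beta_1$, we have $k_0=1/(2\beta_0)$ and $k_\pm=1/(2\beta_1)$. The solution of the differential equation in (\ref{ric}) which vanishes at $\bs$ is $2\beta_1\omega^2/(\theta+\nu\coth(\nu(\bs-s)))$. Since solutions do not cross,
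$$\gamma_*\le0\iff\frac{\lambda^2\beta_1}{4\beta_0}\le\mu+\frac\lambda2+\nu\coth(\nu\bs).$$
So all revenues are stable exactly when adjusting used capital is not too costly, in this sense, compared with adjusting new capital.
\item Let $k_\pm>0$ be independent of age. The right hand side of (\ref{ric}) is nonnegative exactly when $(\theta-\nu)/k_-\le a\le(\theta+\nu)/k_+$. Hence $\gamma_*\le0$ for every lifetime $\bs$ if and only if
$$\frac{k_+}{k_-}\le\frac{\theta+\nu}{\theta-\nu}\qquad\hbox{and}\qquad\frac{k_0}{k_-}\le\frac1{\theta-\nu}.$$
For $\lambda=0.05$ and $\mu=0.1$, these bounds are about $98$ and $396$.
\item Suppose that, on a set of ages of positive measure, trade in used machines is impossible, irreversible, bounded, or subject to a bid-ask spread. Then $k_-=0$ there, and $\gamma_*=\lambda/2$.
\end{itemize}

\begin{rem}
The threshold concerns all revenues at once. If $\gamma_*>0$, a particular revenue may still be globally stable. The productivity built for Theorem \ref{thr}$(ii)$ has an oscillating component, and the functional in Theorem \ref{class}$(ii)$ need not have the form (\ref{single}). We do not claim that the cycles or the invariant sets are attracting.\hfill\qed
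\end{rem}

\section{The Correspondence Principle}\label{principle}
In this section only Assumptions \ref{ass} are in force. The first result turns a property of the stationary problem into an estimate on optimal trajectories.

\begin{theo}\label{upper}
Let $\cS$ be $\gamma$-monotone for some $\gamma\in\R$, and let $g\in\Sigma_0(H)$. Then there are $\gamma'<\gamma$ and $C$, depending on $g$ only through the Lipschitz constant $L$ of $g'$, such that any two optimal trajectories satisfy
\begin{equation}\label{decay}
|y(t)-\tilde y(t)|^2\le Ce^{2\gamma't}\int_0^{\bs}|y(\tau)-\tilde y(\tau)|^2d\tau,\qquad t\ge\bs.
\end{equation}
\end{theo}

\begin{proof}
Set $m=-g'(y)$, $\tilde m=-g'(\tilde y)$, $n=m-\tilde m$ and $z=y-\tilde y$. At this stage $n$ and $z$ are only known to lie in $L^2_\lambda$. For $\e>0$ let
$$W_\e(t)=\frac1{e^{2\gamma t}+\e e^{\lambda t}}.$$

\emph{Claim 1: $\int_0^{\bs}W_\e(b+s)\,n_b\cdot z_b\,ds\ge0$ for a.e. $b>0$.}

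Put $f(s)=W_\e(b+s)n_b(s)$ and introduce the intermediate rent
$$m^\sharp(s)=\tilde m_b(s)+e^{2\gamma(b+s)}f(s).$$
Then $m_b(s)-m^\sharp(s)=\e e^{\lambda(b+s)}f(s)$. By Lemma \ref{mp}$(i)$,
\begin{align*}
(f|z_b)={}&e^{-2\gamma b}\int_0^{\bs}e^{-2\gamma s}(m^\sharp-\tilde m_b)\cdot(\cS(m^\sharp)-\cS(\tilde m_b))\,ds\\
&+\frac{e^{-\lambda b}}\e\int_0^{\bs}e^{-\lambda s}(m_b-m^\sharp)\cdot(\cS(m_b)-\cS(m^\sharp))\,ds.
\end{align*}
The first term is nonnegative by hypothesis, and the second because $\cS$ is $\frac\lambda2$-monotone.

\medskip
\emph{Claim 2: for every $T\ge0$,}
\begin{equation}\label{tail}
\cN(T):=\int_T^\infty e^{-2\gamma t}|n(t)|^2dt\le L^2\int_T^{T+\bs}e^{-2\gamma t}|z(t)|^2dt.
\end{equation}

Since $W_\e\le e^{-\lambda t}/\e$, the function $W_\e\,n\cdot z$ is integrable on $(0,\infty)\times(0,\bs)$. By Claim 1, its integral over $\{t>s\}$ is nonnegative. Then (\ref{coco}) and $|n|\le L|z|$ give
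$$\int_0^\infty W_\e|n|^2dt\le-L\iint_{\{t<s\}}W_\e\,n\cdot z\,ds\,dt\le L^2\int_0^{\bs}e^{-2\gamma t}|z|^2dt.$$
Letting $\e\to0$ proves the case $T=0$. The general case follows by starting both trajectories at time $T$.

\medskip
\emph{Claim 3: $\cN(T)\le Ce^{-2\delta T}\cN(0)$ for some $\delta>0$.}

For $t\ge\bs$ all living cohorts were born after time $0$. By (\ref{lipS}),
$$|z(t)|^2=\int_{t-\bs}^t|z_b(t-b)|^2db\le C\int_{t-\bs}^t|n_b|^2db\le C\int_{t-\bs}^{t+\bs}|n(\tau)|^2d\tau.$$
Hence
\begin{equation}\label{point}
e^{-2\gamma t}|z(t)|^2\le C\,[\cN(t-\bs)-\cN(t+\bs)].
\end{equation}
Inserting this into (\ref{tail}) yields, for $T\ge\bs$,
$$\cN(T+2\bs)\le\cN(T)\le C_1[\cN(T-\bs)-\cN(T+2\bs)].$$
As in the usual hole-filling argument, we obtain $\cN(T+2\bs)\le\frac{C_1}{1+C_1}\cN(T-\bs)$, and the claim follows by iteration.

\medskip
Now (\ref{point}), Claim 3 and (\ref{tail}) give (\ref{decay}) with $\gamma'=\gamma-\delta$.
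\end{proof}

\begin{theo}\label{corr} {\rm\textbf{(Correspondence Principle).}}
Under Assumptions \ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cS$ is monotone;
\item[(b)] every $g\in\Sigma_0(H)$ has at most one equilibrium;
\item[(c)] no $g\in\Sigma_0(H)$ has a cycle;
\item[(d)] every $g\in\Sigma_0(H)$ has an equilibrium to which all optimal trajectories converge exponentially in $H$.
\end{enumerate}
\end{theo}

\begin{proof}
Clearly (d) implies (b) and (c).

\medskip
\emph{Claim 1: (a) implies (d).}

If the plan $v$ has finite cost, then $J(\cT v,\cdot)$ is finite at the constant control $v$. So an optimal trajectory $y$ exists. Apply Theorem \ref{upper}, with $\gamma=0$, to $y$ and $y(h+\cdot)$ for $0\le h\le1$. We get $|y(t+h)-y(t)|\le Ce^{\gamma't}$ with $\gamma'<0$, so $y(t)$ has a limit $\bar x$.

Let $m=-g'(y)$ and $\bar m=-g'(\bar x)$. As $T\to\infty$,
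$$\int_T^{T+1}\big(|y_b-\bar x|^2+|m_b-\bar m|^2\big)db\le C\int_T^{T+1+\bs}|y(t)-\bar x|^2dt\to0.$$
Passing to the limit in $y_b=\cS(m_b)$ along a suitable sequence gives $\bar x=\cS(\bar m)$. Thus $\bar x$ is an equilibrium, and (\ref{decay}) with $\tilde y\equiv\bar x$ proves (d).

\medskip
\emph{Claim 2: if (a) fails, then (b) and (c) fail for one and the same $g$.}

By (\ref{lipS}) and density, there are continuous $m^0,m^1$ such that, with $n=m^1-m^0$ and $z=\cS(m^1)-\cS(m^0)$, the continuous function $E=n\cdot z$ has negative integral. Its Riemann sums converge uniformly. So we may fix an integer $j$ with
$$\sum_{i=0}^{j-1}E(s+i\bs/j)\le-1\qquad\forall s\in[0,\bs/j].$$
Then $\int_0^{\bs}\psi E\le-\frac1j\int_0^{\bs}\psi$ for every bounded $\psi\ge0$ of period $\bs/j$.

For each Borel function $\chi:\R\to\{0,1\}$ of period $\bs/j$, define
\begin{gather*}
x_\chi(s)=\cS(m^0)(s)+\chi(-s)z(s),\qquad G_\chi(s)=-m^0(s)-\chi(-s)n(s),\\
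g_\chi=-\int_0^{\bs}\chi(-s)\,\big(m^0+\tfrac12n\big)\cdot z\,ds.
\end{gather*}
On $\{0,1\}$ one has $(\tilde\chi-\chi)(\chi-\frac12)=-\frac12(\tilde\chi-\chi)^2$. Therefore
\begin{align*}
g_{\tilde\chi}-g_\chi-(G_\chi|x_{\tilde\chi}-x_\chi)&=-\frac12\int_0^{\bs}(\tilde\chi-\chi)^2(-s)\,E(s)\,ds\\
&\ge\frac{|G_{\tilde\chi}-G_\chi|^2}{2j\|n\|_\infty^2}.
\end{align*}
Theorem \ref{ext} gives $g\in\Sigma_0(H)$ with $g'(x_\chi)=G_\chi$ for all $\chi$. By Lemma \ref{mp}$(ii)$ with $m_b=m^0+\chi(b)n$, each trajectory $t\mapsto x_{\chi(t+\cdot)}$ is optimal. The two constant functions $\chi$ give two distinct equilibria. A symmetric square wave gives a cycle, since its states half a period apart are at distance $|z|>0$.
\end{proof}

\begin{rem}
The proof of Theorem \ref{upper} is unchanged if $g(t,\cdot)\in\Sigma_0(H)$ depends measurably on time, with a common constant $L$ and with $g(t,0)$, $g'(t,0)$ bounded. So, if $\cS$ is monotone, any two optimal trajectories merge exponentially also under bounded demand fluctuations or bounded technological progress.\hfill\qed
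\end{rem}

\section{The critical exponent}\label{exponent}
From now on Assumptions \ref{ass2} hold as well. We determine the exponents $\gamma\le\lambda/2$ for which $\cS$ is $\gamma$-monotone.

For a Lipschitz weight $W$, numbers $\hat k,p_0$ and functions $k,p$, put $z=\cT(\hat kp_0,kp)$ and
$$I_W=W(0)\hat kp_0^2+\int_0^{\bs}\big[Wkp^2+(W'+\lambda W)pz\big]ds.$$
If $p=\cP n$ and $p_0=p(0)$, then $p'=(\lambda+\mu)p-n$, $p(\bs)=0$ and $z'=-\mu z+kp$. Integrating $(Wpz)'$ gives
\begin{equation}\label{parts}
\int_0^{\bs}Wnz\,ds=I_W.
\end{equation}
Moreover, let $\omega=\frac\lambda2-\gamma$, let $a$ be absolutely continuous, and let $k>0$. Using only the equation for $z$, we can complete the square:
\begin{equation}\label{square}\begin{split}
&kp^2+2\omega pz-e^{2\gamma s}\big(e^{-2\gamma s}az^2\big)'\\
&\qquad=k\Big[p-\Big(a-\frac\omega k\Big)z\Big]^2+\Big[2\theta a-a'-ka^2-\frac{\omega^2}k\Big]z^2.
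\end{split}\end{equation}

\begin{lemma}\label{mono}
$\cS$ is $\gamma$-monotone whenever $\gamma_*\le\gamma\le\lambda/2$.
\end{lemma}

\begin{proof}
The case $\gamma=\lambda/2$ is known. So we may assume that $1/k_-\in L^1$ and that the solution $a$ of (\ref{ric}) is nonnegative. Let $n=m-\tilde m$, $p=\cP n$ and $z=\cS(m)-\cS(\tilde m)$. By (\ref{explicit}), $z=\cT(\hat kp(0),kp)$ with $0\le\hat k\le k_0$ and $k_-\le k\le k_+$.

The function $k\mapsto ka^2+\omega^2/k$ is convex, so the right hand side of (\ref{square}) is nonnegative. By (\ref{parts}) with $W=e^{-2\gamma s}$,
$$\int_0^{\bs}e^{-2\gamma s}nz\,ds\ge\Big(\hat k-\frac{\hat k^2}{k_0}\Big)p(0)^2+e^{-2\gamma\bs}a(\bs)z(\bs)^2\ge0.$$
\end{proof}

Below $\gamma_*$ we need more than the failure of monotonicity: a single perturbation must violate it for a whole class of weights. Let $\cW(\gamma,M)$ be the set of positive Lipschitz functions on $[0,\bs]$ such that
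$$-2\gamma W\le W'\le MW.$$

\begin{lemma}\label{test}
Let $\gamma<\gamma_*$ and $M\ge-2\gamma$. There are $\bar m,n\in C^\infty([0,\bs])$, vanishing at $\bs$, with the following properties. The map $\cS:H\to C([0,\bs])$ is strictly differentiable at $\bar m$, with derivative
\begin{equation}\label{deriv}
Sf=\cT\big(\bar k_0\,\cP f(0),\ \bar k\,\cP f\big),\qquad \bar k_0>0,\quad 0\le\bar k\in L^\infty(0,\bs),
\end{equation}
and the Lipschitz function $E=n\,Sn$ satisfies
\begin{equation}\label{neg}
\int_0^{\bs}WE\,ds\le-W(0)\qquad\forall\, W\in\cW(\gamma,M).
\end{equation}
\end{lemma}

\begin{proof}
Here $\omega=\frac\lambda2-\gamma>\omega_*\ge0$. We normalize the weights by $W(0)=1$. They are then bounded in $W^{1,\infty}$, and $\Omega=e^{2\gamma s}W$ is nondecreasing.

\medskip
\emph{Claim 1: let $\hat k=k_0$ and $p_0=1/k_0$. There are a measurable $k$, with $k(s)\in\{k_-(s),k_+(s)\}$, and $p\in L^1$, with $kp$ bounded, such that $\sup_WI_W<0$.}

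Note that $z(0)=1$. Suppose first that $1/k_-\in L^1$. The solution of (\ref{ric}) cannot blow up to $+\infty$, so $a(s_1)<0$ for some $s_1\le\bs$. On $[0,s_1]$ let $k$ attain the maximum in (\ref{ric}), and use the feedback $p=(a-\omega/k)z$. This gives a linear equation for $z$, whose solution is positive. After $s_1$, set $p=0$ and $k=k_-$.

The right hand side of (\ref{square}) vanishes on $[0,s_1]$, and $W'+\lambda W=2\omega W+e^{-2\gamma s}\Omega'$. Integrating by parts,
\begin{align*}
I_W&=a(0)+\int_0^{s_1}\Big[\Omega\,\big(e^{-2\gamma s}az^2\big)'+\Omega'e^{-2\gamma s}pz\Big]ds\\
&=W(s_1)a(s_1)z(s_1)^2-\omega\int_0^{s_1}\Omega'e^{-2\gamma s}\frac{z^2}k\,ds\\
&\le e^{-2\gamma s_1}a(s_1)z(s_1)^2<0.
\end{align*}

If $1/k_-\notin L^1$, take $k=k_-$ and the feedback $p=-\omega z/(k+\e)$. Then $z\ge e^{-(\mu+\omega)s}$ and $pz\le0$. Since $W'+\lambda W\ge2\omega W$,
$$I_W\le\frac1{k_0}+\int_0^{\bs}W(kp^2+2\omega pz)\,ds\le\frac1{k_0}-\omega^2\int_0^{\bs}\frac{e^{-2\gamma s}z^2}{k_-+\e}\,ds.$$
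This is negative for small $\e$, and the claim is proved.

\medskip
The inequality $\sup_WI_W<0$ survives truncation of $p$ at a high level, by dominated convergence. It then survives small changes of $p$ in $L^2$. So we may assume that $p$ is smooth, vanishes near $\bs$, and has $p(0)=p_0$. With this $p$ fixed, the inequality also survives small changes of $(\hat k,k)$ in $\R\times L^1$.

\medskip
\emph{Claim 2: there is a smooth $\bar m$, vanishing at $\bs$, at which $\cS$ is strictly differentiable with derivative (\ref{deriv}), and $(\bar k_0,\bar k)$ is as close as we wish to $(k_0,k)$ in $\R\times L^1$.}

Fix $\e\in(0,k_0)$. The numbers $k_\pm(s)$ are the essential bounds of the derivative of $\phi_1(s,\cdot)$. By Assumptions \ref{ass2}, for a.e. $s$ there is therefore an open interval with rational endpoints on which all difference quotients of $\phi_1(s,\cdot)$ are within $\e$ of $k(s)$. For a given interval, the set of such $s$ is measurable.

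Hence there are finitely many disjoint compact sets $F_i\subset(0,\bs)$, $i\ge1$, covering all but measure $\e$, and intervals $O_i$ which serve for every $s\in F_i$. Let $O_0$ be a similar interval for $\phi_0$ and $k_0$. Choose a smooth $\bar p$, vanishing near $\bs$, with $\bar p(0)\in O_0$ and $\bar p(F_i)\subset O_i$.

Now add $\tau(\bs-s)^2$ to $\bar p$. For small $\tau$ the inclusions persist. By Fubini's theorem we can choose $\tau$ so that $\phi_0$ is strictly differentiable at $\bar p(0)$, and $\phi_1(s,\cdot)$ is strictly differentiable at $\bar p(s)$ for a.e. $s$. (Strict differentiability can be tested on rational difference quotients, so the exceptional set is jointly measurable.) Call the derivatives $\bar k_0$ and $\bar k(s)$. Then
$$|\bar k_0-k_0|\le\e,\qquad\|\bar k-k\|_{L^1}\le C\e.$$
Put $\bar m=(\lambda+\mu)\bar p-\bar p'$, so that $\bar m(\bs)=0$ and $\cP\bar m=\bar p$. Since $\cP:H\to C([0,\bs])$ is bounded, (\ref{explicit}) and dominated convergence prove the claim.

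\medskip
Finally let $n=(\lambda+\mu)p-p'$. By (\ref{parts}), a multiple of $n$ satisfies (\ref{neg}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr}, first assertion and $(i)$]
If $\gamma_*>0$, Lemma \ref{test} with $\gamma=M=0$ gives $(\cS(\bar m+\e n)-\cS(\bar m)\,|\,n)<0$ for small $\e>0$. So $\cS$ is not monotone. If $\gamma_*\le0$, then $\cS$ is monotone by Lemma \ref{mono}, and Theorem \ref{corr} applies.

The constraint $y\ge0$ amounts to adding to $c_1$ a term equal to $0$ for $\eta\ge0$ and to $+\infty$ otherwise. Under the stated proviso, Assumptions \ref{ass} still hold. It thus suffices to show that the constrained supply map is monotone.

Replace the constraint by the penalty $(\eta^-)^2/(2\e)$, where $\eta^-=\max(-\eta,0)$. Linearizing the penalty at the optimum, we see that the optimal profile for the rent $m$ satisfies $\eta=\cS(m+\eta^-/\e)$. For two rents, the monotonicity of $\cS$ then gives
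$$(m-\tilde m\,|\,\eta-\tilde\eta)\ge-\e^{-1}(\eta^--\tilde\eta^-\,|\,\eta-\tilde\eta)\ge0.$$
The penalized optimal plans are bounded in $U$. By lower semicontinuity, every weak limit point as $\e\to0$ satisfies the constraint and is the constrained optimal plan. Hence the inequality passes to the limit.
\end{proof}

\section{Realization of optimal dynamics}\label{real}
The next lemma writes a scalar signal $\chi$ into the age distribution: the cohort born at time $b$ faces the rent $\bar m+\e\chi(b)n$. We set $\chi^t=\chi(t+\cdot)$.

\begin{lemma}\label{signal}
Let $\bar m,n,E$ be as in Lemma \ref{test}. Let $\mathcal X$ be a uniformly bounded set of $C^1$ functions on $[-\bs,\infty)$, invariant under $\chi\mapsto\chi^t$ for $t\ge0$. Assume that, for some $c>0$ and all $\chi,\tilde\chi\in\mathcal X$, the function $\delta(s)=(\tilde\chi-\chi)(-s)$ satisfies
\begin{equation}\label{hyp}
\int_0^{\bs}\delta^2E\,ds\le-c\,\|\delta\|^2_{H^1(0,\bs)}.
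\end{equation}
Then there are $g\in\Sigma_0(\V)$ and points $x_\chi\in H$ such that
$$\Phi^g_tx_\chi=x_{\chi^t},\qquad C^{-1}\|\delta\|_{H^1}\le|x_{\tilde\chi}-x_\chi|\le C\|\delta\|_{H^1}.$$
\end{lemma}

\begin{proof}
Let $Y(r,s)=\cS(\bar m+rn)(s)$ and $r_\chi(s)=\e\chi(-s)$. Define
\begin{gather*}
x_\chi(s)=Y(r_\chi(s),s),\qquad G_\chi=-\bar m-r_\chi n\in V,\\
g_\chi=(G_\chi|x_\chi)+\int_0^{\bs}n(s)\int_0^{r_\chi(s)}Y(r,s)\,dr\,ds.
\end{gather*}
By strict differentiability, $Y(r,s)-Y(\tilde r,s)=(r-\tilde r)(Sn(s)+o(1))$ as $r,\tilde r\to0$, uniformly in $s$. Therefore, uniformly in $\chi$ and $\tilde\chi$,
\begin{align*}
g_{\tilde\chi}-g_\chi-(G_\chi|x_{\tilde\chi}-x_\chi)
&=\int_0^{\bs}n(s)\int_{r_\chi(s)}^{r_{\tilde\chi}(s)}\big[Y(r,s)-Y(r_{\tilde\chi}(s),s)\big]dr\,ds\\
&=-\frac{\e^2}2\int_0^{\bs}\delta^2E\,ds+o(\e^2)|\delta|^2.
\end{align*}
Fix $\e$ so small that this is at least $\frac14c\e^2\|\delta\|_{H^1}^2$. Since $|G_{\tilde\chi}-G_\chi|_V\le C\|\delta\|_{H^1}$, Theorem \ref{ext} with $X=\V$ gives $g\in\Sigma_0(\V)$ such that $g'(x_\chi)=G_\chi$. Lemma \ref{mp}$(ii)$, with $m_b=\bar m+\e\chi(b)n$, shows that $t\mapsto x_{\chi^t}$ is optimal.

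The upper bound on $|x_{\tilde\chi}-x_\chi|$ follows from (\ref{lipS}). For the lower bound, exchange $\chi$ and $\tilde\chi$ above and add the two inequalities:
$$\tfrac12c\e^2\|\delta\|_{H^1}^2\le(G_{\tilde\chi}-G_\chi\,|\,x_{\tilde\chi}-x_\chi)\le C\|\delta\|_{H^1}|x_{\tilde\chi}-x_\chi|.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
\emph{Claim 1: $\Lambda(\Phi^g)<\gamma_*$ for all $g\in\Sigma_0(H)$, and the condition in $(ii)$ is necessary.}

The functional $J(x,\cdot)$ is strongly convex. It depends on $x$ only through the term containing $g$, whose gradient in $u$ is Lipschitz in $x$. Hence the optimal control is a Lipschitz function of $x$. By (\ref{apriori}), $\Lip(\Phi^g_t)$ is bounded for $t\le\bs$. Lemma \ref{mono} and Theorem \ref{upper}, both with $\gamma=\gamma_*$, now give $\Lambda(\Phi^g)<\gamma_*$.

If $\Theta$ is as in $(ii)$, then $\Lip(\varphi_j)\le C\Lip(\Phi^g_j)$ for all integers $j\ge0$. So $\Lambda(\varphi)\le\Lambda(\Phi^g)<\gamma_*$.

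\medskip
For the converse, let $\Lambda(\varphi)<\gamma<\gamma_*$; in particular $\gamma>0$. Let $M$ be twice the Lipschitz constant of the vector field, and take $E$ from Lemma \ref{test}. The constant $1$ lies in $\cW(\gamma,M)$, so $\int_0^{\bs}E\le-1$. We first adapt the coordinates to the flow.

\medskip
\emph{Claim 2: there is a map $\iota$ from $K$ to a Euclidean space, whose components are multiples of coordinates of finitely many maps $\varphi_t$, such that}
\begin{equation}\label{iota}
\int_0^{\bs}|\iota(\varphi_{-s}\zeta)-\iota(\varphi_{-s}\tilde\zeta)|^2E(s)\,ds\le-c|\zeta-\tilde\zeta|^2\qquad\forall\,\zeta,\tilde\zeta\in K.
\end{equation}

Choose $T>0$ with $\Lip(\varphi_T)\le e^{\gamma T}$. For $\zeta\ne\tilde\zeta$, let $\Delta(t)=|\varphi_t\zeta-\varphi_t\tilde\zeta|^2$, so that $|\Delta'|\le M\Delta$. Set
$$W(s)=\int_0^Te^{-2\gamma t}\Delta(t-s)\,dt.$$
Then $W'\le MW$ and
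$$\big(e^{2\gamma s}W\big)'=e^{2\gamma s}\big[\Delta(-s)-e^{-2\gamma T}\Delta(T-s)\big]\ge0.$$
So $W\in\cW(\gamma,M)$, and (\ref{neg}) gives $\int_0^{\bs}WE\le-W(0)\le-c|\zeta-\tilde\zeta|^2$.

Let $h>0$ with $T/h$ an integer, and put $\iota(\zeta)=\big(\sqrt h\,e^{-\gamma lh}\varphi_{lh}\zeta\big)_{0\le l<T/h}$. The squared distance in (\ref{iota}) is a Riemann sum for $W(s)$, with error at most $Ch|\zeta-\tilde\zeta|^2$. Taking $h$ small proves the claim.

\medskip
\emph{Claim 3: the condition in $(ii)$ is sufficient.}

We merge the components of $\iota$ into one signal, giving each its own frequency. Number them $\iota_2,\dots,\iota_{N'}$, and let $\iota_1$ be a constant to be chosen. For $\zeta\in K$ and $w\in\mathbb C$ with $|w|=1$, set
$$\chi_{\zeta,w}(b)=\operatorname{Re}\sum_{j=1}^{N'}\iota_j(\varphi_b\zeta)\,w^je^{ij\xi b}.$$
These functions are $C^1$ and uniformly bounded, and
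\begin{equation}\label{shift}
\chi_{\zeta,w}^t=\chi_{\varphi_t\zeta,\,e^{i\xi t}w}.
\end{equation}
For two points $(\zeta,w)$ and $(\tilde\zeta,\tilde w)$, let $\varrho^2=|\zeta-\tilde\zeta|^2+|w-\tilde w|^2$. The corresponding difference is
$$\delta(s)=\operatorname{Re}\sum_jZ_j(s)e^{-ij\xi s},\qquad Z_j(s)=\iota_j(\varphi_{-s}\tilde\zeta)\tilde w^j-\iota_j(\varphi_{-s}\zeta)w^j.$$
For real $r,\tilde r$ one has $|\tilde r\tilde w^j-rw^j|^2=(\tilde r-r)^2+r\tilde r|\tilde w^j-w^j|^2$. By (\ref{iota}) and $\int E\le-1$, it follows that
$$\int_0^{\bs}\sum_j|Z_j|^2E\,ds\le-c|\zeta-\tilde\zeta|^2+(C-\iota_1^2)|w-\tilde w|^2,$$
with $C$ independent of $\iota_1$. Fix $\iota_1$ so large that the right hand side is at most $-c\varrho^2$.

The functions $Z_j$ do not depend on $\xi$, and $\|Z_j\|_{C^1}\le C\varrho$ because the vector field is Lipschitz. The difference $\delta^2-\frac12\sum|Z_j|^2$ is a finite sum of terms $e^{il\xi s}$, with $l$ a nonzero integer, multiplied by amplitudes of $C^1$ norm at most $C\varrho^2$. Since $E$ is Lipschitz, integration by parts gives
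$$\int_0^{\bs}\delta^2E\,ds\le\Big(-\frac c2+\frac C\xi\Big)\varrho^2.$$
Fix a large $\xi\in2\pi\mathbb N$. Then $\varrho\le C|\delta|$, while $\|\delta\|_{H^1}\le C\varrho$. So (\ref{hyp}) holds, and $\|\delta\|_{H^1}$ is equivalent to $\varrho$.

By Lemma \ref{signal} and (\ref{shift}), the map $(\zeta,w)\mapsto x_{\chi_{\zeta,w}}$ is a bi-Lipschitz conjugacy from the product flow into $\Phi^g$. Since $e^{i\xi}=1$, its restriction to $w=1$ is the required $\Theta$.

\medskip
\emph{Claim 4: for every $\gamma<\gamma_*$ there is $g\in\Sigma_0(\V)$ with $\Lambda(\Phi^g)\ge\gamma$.}

If $\gamma>0$, apply $(ii)$ to the flow of $\zeta'=\gamma\sin\zeta$ on $[0,\pi]$, whose exponent is $\gamma$. If $\gamma\le0$, take $E$ from Lemma \ref{test} with $M=-2\gamma$, and let $\mathcal X=\{b\mapsto re^{\gamma b}:|r|\le1\}$. Then (\ref{hyp}) follows from (\ref{neg}) with $W=e^{-2\gamma s}$. Lemma \ref{signal} provides two optimal trajectories whose distance is at least $ce^{\gamma t}$.
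\end{proof}

It remains to produce a cycle with a single output. We use a Lyapunov--Schmidt argument of Hopf type, in which the shape of the productivity serves as a parameter.

\begin{proof}[Proof of Theorem \ref{thr}$(ii)$]
Take $\bar m,n,S$ from Lemma \ref{test} with $\gamma=M=0$, so that $(Sn|n)<0$. By (\ref{deriv}), $S$ is the compact operator with kernel
$$S(s,\sigma)=e^{-\mu s-(\lambda+\mu)\sigma}\Big[\bar k_0+\int_0^{\min(s,\sigma)}e^{2\theta r}\bar k(r)\,dr\Big]>0.$$
This kernel is not symmetric, because $\lambda>0$. After adding to $n$ a small element of $C_c^\infty(0,\bs)$, we may thus assume that $Sn\ne S^*n$, still with $(Sn|n)<0$. Choose $f\in C_c^\infty(0,\bs)$ with
$$D:=(Sf|n)-(Sn|f)\ne0.$$
For $|\tau|\le1$ and $\xi>0$, let
$$\alpha_\tau(s)=C_0(\bs-s)+2\operatorname{Re}\big[e^{-i\xi s}(n(s)+i\tau f(s))\big].$$
We fix $C_0$, independent of $\tau$ and $\xi$, so large that $\alpha_\tau(s)\ge\bs-s$.

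Let $r$ be continuous with period $2\pi/\xi$. The rents $m(t,s)=\bar m(s)+r(t)\alpha_\tau(s)$ generate the stock $y(t,s)=\cS(m_{t-s})(s)$ and the output $Q_\tau[r](t)=(\alpha_\tau|y(t))$. The linearization of $Q_\tau$ at $r=0$ is the convolution operator
$$\mathcal G_\tau r(t)=\int_0^{\bs}\!\!\int_0^{\bs}\alpha_\tau(s)S(s,\sigma)\alpha_\tau(\sigma)\,r(t-s+\sigma)\,d\sigma\,ds.$$
It is compact on the continuous periodic functions, and it multiplies $e^{ij\xi t}$ by
$$\Gamma_j(\tau)=\int_0^{\bs}e^{-ij\xi s}\alpha_\tau(s)\,S\big(e^{ij\xi\cdot}\alpha_\tau\big)(s)\,ds.$$

\emph{Claim 1: for large $\xi$ there are $\tau_0\in(-1,1)$ and $\rho_0>0$ such that}
$$\rho_0\Gamma_1(\tau_0)=-1,\qquad\operatorname{Im}\Gamma_1'(\tau_0)\ne0,\qquad\rho_0|\Gamma_j(\tau_0)|<1\quad(j\ge2).$$

We have
$$e^{ij\xi s}\alpha_\tau=C_0(\bs-s)e^{ij\xi s}+(n+i\tau f)e^{i(j-1)\xi s}+(n-i\tau f)e^{i(j+1)\xi s}.$$
By compactness, for fixed $\psi$ both $S(e^{i\beta\cdot}\psi)$ and $S^*(e^{i\beta\cdot}\psi)$ tend to $0$ in norm as $|\beta|\to\infty$. Hence, as $\xi\to\infty$, $\Gamma_j(\tau)\to0$ uniformly in $j\ge2$ and $|\tau|\le1$. Likewise, the coefficients of the quadratic polynomial $\Gamma_1(\tau)$ tend to those of
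$$(Sn|n)+i\tau D+\tau^2(Sf|f).$$
So $\operatorname{Im}\Gamma_1$ has a simple zero $\tau_0$ near $0$, at which $\Gamma_1$ is near $(Sn|n)<0$. This proves the claim, and we fix such a $\xi$.

\medskip
\emph{Claim 2: there are $\rho>0$, $|\tau|<1$ and a nonconstant periodic $r$ such that $r=-\rho\,\Pi Q_\tau[r]$, where $\Pi$ subtracts the mean.}

Let $X_1$ be the space of real continuous functions with period $2\pi/\xi$ and zero mean. Let $X_2$ be the subspace in which the first harmonic vanishes too. For $w\in X_2$, write $r_w=\cos\xi t+w$ and define the $X_1$-valued maps
$$F_\e(w,\rho,\tau)=r_w+\frac\rho\e\,\Pi Q_\tau[\e r_w],\qquad F_0(w,\rho,\tau)=r_w+\rho\,\mathcal G_\tau r_w.$$
The smooth map $F_0$ vanishes at $(0,\rho_0,\tau_0)$, and its derivative there is an isomorphism from $X_2\times\R^2$ onto $X_1$. Indeed, $I+\rho_0\mathcal G_{\tau_0}$ is injective on $X_2$ by Claim 1, hence invertible by the Fredholm alternative. On the first harmonic, the map $(\rho,\tau)\mapsto1+\rho\Gamma_1(\tau)\in\mathbb C$ has invertible derivative, again by Claim 1.

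By strict differentiability, the map
$$h\mapsto\e^{-1}[\cS(\bar m+\e h)-\cS(\bar m)]-Sh,$$
from $H$ to $C([0,\bs])$, tends to $0$ on bounded sets as $\e\to0$, together with its Lipschitz constant. Since $\Pi Q_\tau[0]=0$, the same is true of $F_\e-F_0$. By the contraction principle, for small $\e>0$ the map $F_\e$ has a zero $(w,\rho,\tau)$ near $(0,\rho_0,\tau_0)$. Then $r=\e r_w$ proves the claim.

\medskip
Let $\bar Q$ be the mean of $Q_\tau[r]$. Take
$$\alpha=\alpha_\tau,\qquad R(Q)=\bar rQ-\frac\rho2(Q-\bar Q)^2,\qquad\ell=\bar r\alpha-\bar m.$$
Since $|\bar m(s)|\le C(\bs-s)$, we have $\ell\ge0$ for large $\bar r$. For $g$ as in (\ref{single}), Claim 2 gives
$$-g'(y(t))=(\bar r+r(t))\alpha-\ell=m(t).$$
By Lemma \ref{mp}$(ii)$, the periodic trajectory $y$ is optimal. Its output is not constant, so it is a cycle.

For quadratic costs $\cS$ is affine, so $\Pi Q_\tau[r]$ does not depend on $\bar m$. We may therefore replace $\bar m$ by $\bar r\alpha$, updating $\bar Q$, and this gives $\ell=0$. Then $y(t,s)=\bar r\,S\alpha(s)+O(1)$ uniformly as $\bar r\to\infty$. Since $\min S\alpha>0$, the cycle is strictly positive for large $\bar r$.
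\end{proof}

\end{document}
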